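\documentclass[letterpaper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{Too Much or Too Little Enclosure:\\ A Short Proof of the Efficiency Results of\\ Baker and Conning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Private claimants may fence more or less land than is good for the economy. In a Cobb--Douglas model with open access, linear enclosure costs and no compensation, Baker and Conning find that one productivity threshold decides which error can occur. Measured against a planner who cannot control labor, the market encloses weakly too little above the threshold and, under global-games selection, weakly too much below it. This paper derives that result from a single factorization of the social return to enclosure. The factorization solves the planner's problem and ranks its solution against the market's, with no second derivatives and no comparison of boundary curves. The argument also avoids a convexity claim in the original, which is false when enclosed land is sufficiently unproductive. The same method gives the model's conclusions on regulation and compensation.
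\end{abstract}

\section{Introduction}

Whether the enclosure of common land created wealth or merely moved it is among the oldest questions in political economy. A fence ends overcrowding on one plot and may permit a better technique there. It also costs resources, and it changes the earnings of everyone who still works outside it.

\citet{bc}, henceforth BC, weigh these effects in a Cobb--Douglas economy with labor share $\alpha$. Unenclosed land is open to all, and any plot can be enclosed at a fixed cost without compensating its users. Enclosure multiplies the plot's productivity by $\theta$. Their central result is a dichotomy. When $\theta>1/\alpha$, equilibrium is unique and encloses no more than would a second-best planner, who chooses the enclosed area but cannot direct labor. When $\theta<1/\alpha$, that planner encloses all or nothing, and the equilibrium selected by global games encloses no less than the planner. In each case there is a range of economies in which the gap is strict. BC present this result through five propositions and the comparison in their Section 4.1, and I take these together as their main theorem.

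In this paper I prove the theorem from one identity. Let $t$ be the enclosed share of land, $r(t)$ the rent on an enclosed plot, and $z_0(t)$ output per unit of land. Then
\[
z_0'(t)=r(t)\left[1+\frac{\alpha}{D(t)}-\frac{\alpha}{D(1)}\right],
\]
where $D$ is a positive affine function and $r$ is proportional to $D^{-\alpha}$. The two factors move in the same direction, and this solves the planner's problem. The second factor ends at one, and this ranks the planner against the market.

The original route is longer. BC write $z_0$ as a quotient, argue from its curvature, solve for the boundary curves of each decision problem, and compare the curves in diagrams drawn for $\alpha=2/3$. Completing that route for every $\alpha$ calls for the second derivative of the quotient, a separate argument where its sign is wrong, and inequalities between the curves. None of these steps is needed here. The saving lies in the welfare analysis: BC's treatment of the first best and of Nash equilibrium is already brief, and mine differs little from it.

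Two statements in BC require amendment. Their Proposition 3 compares $r'$ with the enclosure cost where $r$ is evidently intended. Their Proposition 5 asserts that $z_0$ is convex whenever $\theta<1/\alpha$, which is false. I find the exact range of convexity and prove all the decision rules in that proposition without it.

Section \ref{s:lit} discusses earlier work. Section \ref{s:model} sets out the model and its equilibria, and Section \ref{s:eff} contains the main argument. Section \ref{s:ext} adds regulation and compensation. Section \ref{s:app} treats a monopoly encloser and more general technologies, and Section \ref{s:end} concludes.

\section{Related Literature}\label{s:lit}

The comparison of free access with private ownership through the labor market goes back to \citet{w74}, \citet{s74} and \citet{cw75}. Costly enforcement was studied by \citet{dg92}, who showed that competitive owners may enforce their rights too much or too little and that equilibrium need not be unique. BC build on their work. The model below, its thresholds and its policy conclusions are BC's. My comparison of proofs refers to the January 2025 text of their paper; I have not seen the online appendix it mentions.

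The tools are familiar. The integral of a marginal payoff is a potential in the sense of \citet{bmw56} and \citet{ms96}. Ranking maximizers by ranking marginal returns is an elementary case of \citet{t78}. The selection argument in Section \ref{s:gg} is the standard one of \citet{cvd93} and \citet{ms03}, written out to keep the paper self-contained. I also claim no priority for splitting output into wages and rents, or for the idea that enclosure affects others through the wage. The contribution is the factorization, its use in place of curvature and curve comparisons, and the correction to the convexity claim.

\section{Benchmark model}\label{s:model}

\subsection{Technology and notation}

There are $\bar l$ workers per unit of land. A unit of land worked by $n$ of them yields $An^\alpha$ if unenclosed and $\theta An^\alpha$ if enclosed, and enclosing it costs $c$. Throughout, $0<\alpha<1$ and $A,\theta,\bar l,c>0$. Put
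\[
B=A\bar l^{\alpha},\qquad \Lambda_1=\theta^{1/(1-\alpha)},\qquad \Lambda_0=(\alpha\theta)^{1/(1-\alpha)},\qquad \theta_H=1/\alpha .
\]
Each decision problem below is described by a continuous marginal return $u$ on $[0,1]$. Write
\[
M(u)=\argmax_{t\in[0,1]}\int_0^t\bigl(u(s)-c\bigr)\,ds .
\]

\begin{lemma}[Marginal Returns]\label{l:M}\leavevmode
\begin{itemize}
\item[(a)] If $u$ is strictly decreasing, $M(u)$ is a single point. It is $0$ if $u(0)\le c$, it is $1$ if $u(1)\ge c$, and otherwise it is the root of $u=c$.
\item[(b)] Suppose $u(s)\ge c$ implies $u(t)>c$ for all $t>s$. Then $M(u)$ is $\{0\}$, $\{0,1\}$ or $\{1\}$ according as $\int_0^1u$ is less than, equal to or greater than $c$.
\item[(c)] If $u<v$ on $(0,1)$, then $\max M(u)\le\min M(v)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The objective rises while $u>c$ and falls once $u<c$. (b) An interior maximizer would have $u=c$, and the objective would rise to its right. So only the endpoints compete. (c) If $a\in M(u)$, $b\in M(v)$ and $b<a$, then $\int_b^a(u-c)\ge0\ge\int_b^a(v-c)$, contradicting $u<v$.
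\end{proof}

\subsection{The first best}

Suppose a share $t$ of the land is enclosed and employs a share $l$ of the labor. By H\"older's inequality, output per unit of land satisfies
\begin{equation}\label{e:z1}
B\left[(\Lambda_1t)^{1-\alpha}l^\alpha+(1-t)^{1-\alpha}(1-l)^\alpha\right]\le B(1-t+\Lambda_1t)^{1-\alpha}=:z_1(t),
\end{equation}
with equality at $l=\Lambda_1t/(1-t+\Lambda_1t)$. A planner who controls both shares therefore maximizes $z_1(t)-ct$.

\begin{proposition}[First Best]\label{p:fb}
If $\theta\le1$, the planner encloses nothing. If $\theta>1$, the unique optimum is:
\begin{itemize}
\item \textbf{No enclosure} if $z_1'(0)\le c$.
\item \textbf{Full enclosure} if $z_1'(1)\ge c$.
\item \textbf{Partial enclosure}, at the root of $z_1'=c$, otherwise.
\end{itemize}
\end{proposition}

\begin{proof}
The return $z_1'(t)=(1-\alpha)B(\Lambda_1-1)(1-t+\Lambda_1t)^{-\alpha}$ is nonpositive for $\theta\le1$. For $\theta>1$ it is strictly decreasing, and Lemma \ref{l:M}(a) applies.
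\end{proof}

\subsection{Decentralized enclosure}

Let $n_e$ and $n_c$ be labor per unit of enclosed and of common land. Workers receive their marginal product on the former and their average product on the latter, so mobility gives
\[
w=\alpha\theta An_e^{\alpha-1}=An_c^{\alpha-1},\qquad\text{whence}\qquad n_e=\Lambda_0n_c .
\]
At $t=0$ or $t=1$, the empty sector is read as a single negligible plot. Market clearing, $tn_e+(1-t)n_c=\bar l$, gives $n_c=\bar l/D(t)$, where
\[
D(t)=1+(\Lambda_0-1)t .
\]
Labor income per unit of land, $W=w\bar l$, and the rent on enclosed land, $r=(1-\alpha)\theta An_e^\alpha$, are then
\begin{equation}\label{e:prices}
W=BD^{1-\alpha},\qquad
r=(1-\alpha)\theta B\Bigl(t+\frac{1-t}{\Lambda_0}\Bigr)^{-\alpha}=\frac{1-\alpha}{\alpha}\,\Lambda_0BD^{-\alpha}.
\end{equation}
The last step uses $\alpha\theta\Lambda_0^\alpha=\Lambda_0$.

Every plot has one atomistic claimant, who earns $r(t)-c$ by enclosing and zero otherwise. Thus $t$ is an equilibrium when $t>0$ implies $r(t)\ge c$ and $t<1$ implies $r(t)\le c$.

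\begin{proposition}[Equilibria]\label{p:eq}\leavevmode
\begin{itemize}
\item \textbf{Strategic substitutes.} If $\theta>\theta_H$, then $r'<0$. The unique equilibrium is $0$ if $r(0)\le c$, it is $1$ if $r(1)\ge c$, and otherwise it is the root of $r=c$.
\item \textbf{Strategic complements.} If $\theta<\theta_H$, then $r'>0$. Not enclosing is strictly dominant if $r(1)<c$, and enclosing is strictly dominant if $r(0)>c$. Otherwise the equilibria are $0$, $1$ and the root of $r=c$.
\item \textbf{No interaction.} If $\theta=\theta_H$, then $r$ is constant and the set of equilibria is $M(r)$.
\end{itemize}
\end{proposition}

\begin{proof}
The slope of $D$ has the sign of $\theta-\theta_H$, so by \eqref{e:prices} the slope of $r$ has the opposite sign. Each list now follows from the definition of equilibrium.
\end{proof}

\subsection{Selection by global games}\label{s:gg}

For $\theta<\theta_H$, BC select full enclosure when the mean rent $\bar r=\int_0^1r(t)\,dt$ exceeds $c$, and no enclosure when it falls short. By Lemma \ref{l:M}(b), this rule selects $M(r)$. For $\theta\ge\theta_H$, the set $M(r)$ is the set of all equilibria. I therefore call a point of $M(r)$ a \emph{decentralized outcome} in every case. A reader who accepts the selection rule may skip to Section \ref{s:cs}.

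To justify the rule, let $\theta$ have a positive continuous prior density $p$ on $I=(0,\theta_H)$. Claimant $i$ observes $\theta+\sigma\varepsilon_i$. The errors are independent of $\theta$ and of each other. They have distribution function $G$, with a density that is positive on $(-1,1)$ and zero elsewhere. As usual, population shares given $\theta$ equal the corresponding probabilities, and equilibrium requires a best response at every signal.

\begin{proposition}[Selection]\label{p:gg}
Fix a state $\theta\in I$. For all sufficiently small $\sigma>0$, every equilibrium has full enclosure in that state if $\bar r(\theta)>c$, and no enclosure if $\bar r(\theta)<c$.
\end{proposition}

\begin{proof}
By \eqref{e:prices}, $r(t;\theta)$ is continuous and strictly increasing in both arguments. Uniformly in $t$, it tends to $0$ at the bottom of $I$ and to a constant at the top. If that constant is at most $c$, nobody ever encloses. Otherwise $\bar r=c$ has a unique root $\theta^*$, and each action is strictly dominant near one end of $I$.

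Take any sequence of equilibria with $\sigma\to0$. Let $y_\sigma$ be the infimum of the signals at which enclosing is a best response. By dominance, $y_\sigma$ eventually stays in a compact subset of $I$. The enclosed share in state $\theta$ is at most $1-G((y_\sigma-\theta)/\sigma)$. Insert this bound in the payoff at signals where enclosing is a best response, and let those signals tend to $y_\sigma$. Bounded convergence gives
\[
\int\bigl[r\bigl(1-G(\varepsilon);\,y_\sigma-\sigma\varepsilon\bigr)-c\bigr]\,p(y_\sigma-\sigma\varepsilon)\,dG(\varepsilon)\ge0 .
\]
Since $G(\varepsilon)$ is uniform, every limit point $y$ of $y_\sigma$ has $\bar r(y)\ge c$. Hence $\liminf y_\sigma\ge\theta^*$. With the inequalities reversed, the same argument shows that the supremum of the signals at which not enclosing is a best response has upper limit at most $\theta^*$. All signals lie within $\sigma$ of the state, so the claim follows.
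\end{proof}

\subsection{Comparative statics}\label{s:cs}

The ratio $r/c$ increases with $A$, $\bar l$ and $\theta$ and decreases with $c$. By Lemma \ref{l:M}(c), the decentralized outcome moves weakly in the same directions. As density grows, it passes continuously from $0$ to $1$ when $\theta>\theta_H$, and it jumps from $0$ to $1$ when $\theta<\theta_H$.

\section{The efficiency of decentralized enclosure}\label{s:eff}

\subsection{Does the market reach the second best?}

The second-best planner chooses $t$ and leaves labor to move freely. Output is paid out entirely as labor income and as rent on enclosed land, so this planner maximizes $z_0(t)-ct$, where
\[
z_0=W+tr .
\]
Differentiating \eqref{e:prices} and using $tD'=D-1$ gives
\begin{equation}\label{e:der}
W'=\alpha r\Bigl(1-\frac1{\Lambda_0}\Bigr),\qquad tr'=-\alpha r\Bigl(1-\frac1D\Bigr).
\end{equation}
Adding these to $r$ yields the factorization
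\begin{equation}\label{e:key}
\boxed{\;z_0'(t)=r(t)\,m(t),\qquad m(t)=1+\frac{\alpha}{D(t)}-\frac{\alpha}{\Lambda_0}.\;}
\end{equation}
Both $r$ and $m$ are strictly decreasing functions of $D$. Moreover $r>0$, and $m(1)=1$ because $D(1)=\Lambda_0$. These facts give the next two propositions.

\begin{proposition}[Second Best]\label{p:sb}
If $\theta>\theta_H$, then $z_0$ is strictly concave and the unique optimum is:
\begin{itemize}
\item \textbf{No enclosure} if $z_0'(0)\le c$.
\item \textbf{Full enclosure} if $z_0'(1)\ge c$.
\item \textbf{Partial enclosure}, at the root of $z_0'=c$, otherwise.
\end{itemize}
If $\theta<\theta_H$, partial enclosure is never optimal, and the planner chooses:
\begin{itemize}
\item \textbf{No enclosure} if $(\theta-1)B\le c$.
\item \textbf{Full enclosure} if $(\theta-1)B\ge c$.
\end{itemize}
If $\theta=\theta_H$, then $z_0$ is affine with slope $r$.
\end{proposition}

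\begin{proof}
If $\theta>\theta_H$, both factors in \eqref{e:key} are strictly decreasing and positive. So is their product, and Lemma \ref{l:M}(a) applies.

If $\theta<\theta_H$, both factors are strictly increasing. Whenever $z_0'(s)\ge c>0$, both are positive at $s$, so $z_0'(t)>c$ for $t>s$. Lemma \ref{l:M}(b) applies, with $\int_0^1z_0'=z_0(1)-z_0(0)=(\theta-1)B$.

If $\theta=\theta_H$, then $m\equiv1$ and $r$ is constant.
\end{proof}

\begin{proposition}[Direction of the Inefficiency]\label{p:main}
Let $t^d$ be a decentralized outcome and $t^s$ a second-best optimum.
\begin{itemize}
\item \textbf{Too little enclosure.} If $\theta>\theta_H$, then $t^d\le t^s$, with strict inequality exactly when $r(1)<c<z_0'(0)$. Further, $t^d=0<t^s$ exactly when $r(0)\le c<z_0'(0)$.
\item \textbf{Too much enclosure.} If $\theta<\theta_H$, then $t^d\ge t^s$. When $(\theta-1)B<c<\bar r$, we have $t^d=1$ and $t^s=0$. Outside the closure of this interval, $t^d=t^s$.
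\item \textbf{Agreement.} If $\theta=\theta_H$, the equilibria are exactly the second-best optima.
\end{itemize}
Each of the three intervals contains positive costs, and on each the decentralized net output is strictly below the second best.
\end{proposition}

\begin{proof}
On $[0,1)$ the factor $m$ is above, below or equal to one according as $\theta$ is above, below or equal to $\theta_H$. Equation \eqref{e:key} and Lemma \ref{l:M}(c) give the two rankings and the case of agreement.

Let $\theta>\theta_H$, so that $0<z_0'(1)=r(1)<r(0)<z_0'(0)$. Both shares are $1$ if $c\le r(1)$, and both are $0$ if $c\ge z_0'(0)$. In between, $t^s$ is interior and $r(t^s)<z_0'(t^s)=c$, so $t^s$ is not an equilibrium. Finally, $t^d=0$ exactly when $c\ge r(0)$.

Let $\theta<\theta_H$. Then $(\theta-1)B=\int_0^1rm<\bar r$ and $\bar r>0$. The planner switches between the endpoints at $c=(\theta-1)B$, and the market at $c=\bar r$.

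On each interval the optimum is unique and differs from $t^d$, so the loss is strict.
\end{proof}

This completes the proof of the main theorem. BC's boundary curves follow by substitution. Each quantity compared with $c$ has the form $kB$, and for $k>0$,
\[
kB\ge c\quad\Longleftrightarrow\quad\bar l\ge\bigl(c/(Ak)\bigr)^{1/\alpha}.
\]
Table \ref{t:loci} lists the values of $k$.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llll}
\hline
BC's curve & Quantity & $k$ & Range\\
\hline
$\bar l_0^1$ & $z_1'(0)$ & $(1-\alpha)(\Lambda_1-1)$ & $\theta>1$\\
$\bar l_1^1$ & $z_1'(1)$ & $(1-\alpha)(\Lambda_1-1)\Lambda_1^{-\alpha}$ & $\theta>1$\\
$\bar l_0^d$ & $r(0)$ & $(1-\alpha)\theta\Lambda_0^\alpha$ & $\theta>0$\\
$\bar l_1^d$ & $r(1)$ & $(1-\alpha)\theta$ & $\theta>0$\\
$\bar l_{gg}^d$ & $\bar r$ & $\theta(\Lambda_0^\alpha-\Lambda_0)/(1-\Lambda_0)$ & $\theta<\theta_H$\\
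$\bar l^s$ & $z_0(1)-z_0(0)$ & $\theta-1$ & $1<\theta<\theta_H$\\
$\bar l_0^s$ & $z_0'(0)$ & $(1-\alpha)\bigl((1+\alpha)\Lambda_0-\alpha\bigr)/\alpha$ & $\theta\ge\theta_H$\\
$\bar l_1^s$ & $z_0'(1)$ & $(1-\alpha)\theta$ & $\theta\ge\theta_H$\\
\hline
\end{tabular}
\caption{The population density thresholds $(c/(Ak))^{1/\alpha}$.}\label{t:loci}
\end{table}

The comparison with the first best needs little more. By \eqref{e:z1}, $z_0\le z_1$, with equality at $0$ and $1$. Hence $z_1'(0)\ge z_0'(0)$ and $z_1'(1)\le z_0'(1)$. Concavity of $z_1$ also gives $z_1'(1)\le(\theta-1)B\le z_1'(0)$. So for $\theta>1$ the second-best thresholds lie between the two first-best thresholds. Since $r$ and $z_1'$ are proportional to $B$, the market attains the first best at $t=0$ when density is low enough. If $\theta>1$, both returns are positive, and it attains the first best at $t=1$ when density is high enough.

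\subsection{The sources of the wedge}

The terms of $m$ put values on the two external effects that BC identify. The marginal product of common land is $r^c=(1-\alpha)BD^{-\alpha}=\alpha r/\Lambda_0$, so \eqref{e:key} reads
\begin{equation}\label{e:parts}
z_0'=r-r^c+\frac{\alpha r}{D}.
\end{equation}
The second term is the rent taken from displaced users. The third is the gain from moving labor into the sector where its marginal product is higher. The two cancel at full enclosure.

\subsection{When is the planner's objective convex?}

BC infer convexity for $\theta<\theta_H$ from the fact that $z_0$ is an affine function divided by a decreasing concave one. That inference is not valid.

\begin{proposition}[Range of Convexity]\label{p:cvx}
Let $\theta<\theta_H$. Then $z_0$ is convex on $[0,1]$ if and only if $\Lambda_0\ge\alpha/(2+\alpha)$.
\end{proposition}

\begin{proof}
The variable $x=1/D$ increases with $t$, starting from $1$. By \eqref{e:key}, $z_0'$ is a positive multiple of $x^\alpha(1+\alpha x-\alpha/\Lambda_0)$. Its derivative in $x$ has the sign of $1+(1+\alpha)x-\alpha/\Lambda_0$, which is smallest at $x=1$.
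\end{proof}

For example, let $\alpha=\theta=1/2$ and $B=1$. Then $z_0(0)=1$ and $z_0(1)=1/2$, but $z_0(7/15)=71/90$ exceeds the value $69/90$ on the chord. At BC's value $\alpha=2/3$, convexity fails for all $\theta<\tfrac32\cdot4^{-1/3}\approx0.945$. Proposition \ref{p:sb} shows that their decision rule survives.

\section{Regulation and compensation}\label{s:ext}

\subsection{The extended return to enclosure}

BC add two parameters in $[0,1]$. Under regulation $\mu$, a worker entering the commons gains his marginal product and only a fraction $1-\mu$ of the land rent per worker. Under compensation $\tau$, an encloser pays displaced users $\tau$ times the marginal product of common land. Mobility now requires $\alpha\theta n_e^{\alpha-1}=(1-\mu(1-\alpha))n_c^{\alpha-1}$, so that
\[
n_e=\Lambda_\mu n_c,\qquad \Lambda_\mu=(\theta/\theta_H^\mu)^{1/(1-\alpha)},\qquad\theta_H^\mu=\frac{1-\mu(1-\alpha)}{\alpha}.
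\]
This agrees with the earlier notation at $\mu=0$ and $\mu=1$. Rent net of compensation is
\begin{align}
u_{\mu\tau}(t)&=(1-\alpha)B\left[\theta\Bigl(t+\frac{1-t}{\Lambda_\mu}\Bigr)^{-\alpha}-\tau(1-t+\Lambda_\mu t)^{-\alpha}\right]\label{e:u1}\\
&=(1-\alpha)B\,(\theta\Lambda_\mu^\alpha-\tau)(1-t+\Lambda_\mu t)^{-\alpha}.\label{e:u2}
\end{align}
By \eqref{e:u1}, it is strictly increasing in $\theta$ and, for $t<1$, in $\mu$.

If $\theta\Lambda_\mu^\alpha\le\tau$, nobody encloses. Otherwise \eqref{e:u2} gives Proposition \ref{p:eq} with $u_{\mu\tau}$ and $\theta_H^\mu$ in place of $r$ and $\theta_H$. The proof of Proposition \ref{p:gg} also applies unchanged, with $I$ the interval on which $\theta<\theta_H^\mu$ and $\theta\Lambda_\mu^\alpha>\tau$. So the decentralized outcomes are the points of $M(u_{\mu\tau})$.

\subsection{Partial reform and the second best}

\begin{proposition}[Policy]\label{p:pol}\leavevmode
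\begin{itemize}
\item \textbf{Both reforms} ($\mu=\tau=1$). The outcome is first-best.
\item \textbf{Regulation alone} ($\mu=1$, $\tau=0$). Enclosure is at least its first-best level and at least its benchmark level.
\item \textbf{Compensation alone} ($\mu=0$, $\tau=1$). Enclosure is at most its second-best level and at most its benchmark level.
\end{itemize}
A single reform can replace a first-best outcome with a strictly worse one. This happens on an interval of costs for regulation whenever $\theta<1$, and for compensation whenever $\theta>\theta_H$.
\end{proposition}

\begin{proof}
At $\mu=1$ labor is allocated as in the first best, and $u_{11}=z_1'$ because $\theta\Lambda_1^\alpha=\Lambda_1$. On $(0,1)$, equation \eqref{e:u1} shows that $u_{10}$ exceeds both $u_{11}=z_1'$ and $u_{00}=r$. By \eqref{e:parts}, $u_{01}=r-r^c$ is below both $z_0'$ and $r$. Lemma \ref{l:M}(c) gives the four rankings.

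If $\theta<1$, take $\bar r<c<\int_0^1u_{10}$. Both returns increase in $t$, so by Lemma \ref{l:M}(b) regulation moves the outcome from $0$ to $1$. Net output falls from its first-best value $B$ to $\theta B-c$.

If $\theta>\theta_H$, the formula $u_{\mu\tau}(1)=(1-\alpha)B(\theta-\tau\Lambda_\mu^{-\alpha})$ gives $0<u_{01}(1)<z_1'(1)<r(1)$. Take $u_{01}(1)<c<z_1'(1)$. Full enclosure is then the unique first best and the benchmark outcome, but it is not an equilibrium under compensation.
\end{proof}

\section{Extensions and applications}\label{s:app}

Both extensions return to $\mu=\tau=0$. Neither is needed for the main theorem.

\subsection{A monopoly encloser}

BC also consider a syndicate that chooses $t^m$ to maximize $tr(t)-ct$. By \eqref{e:der}, its marginal return is
\[
(tr)'=r\Bigl(1-\alpha+\frac{\alpha}{D}\Bigr).
\]
The second factor is positive and moves in the same direction as $r$. Unlike $m$, it starts at one. Lemma \ref{l:M} and Proposition \ref{p:main} therefore give
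\[
t^m\le t^d\le t^s\quad\text{if }\theta>\theta_H,\qquad\qquad t^m\ge t^d\ge t^s\quad\text{if }\theta<\theta_H .
\]
In the second case the syndicate encloses everything if $r(1)>c$ and nothing if $r(1)<c$.

\subsection{Other technologies}

BC remark that their comparative statics should not depend on the Cobb--Douglas form. For smooth technologies the ranking does not either. Let a unit of land yield $f(n)$ when common and $h(n)$ when enclosed. Assume that both functions are continuous on $[0,\infty)$ and vanish at zero. Assume also that both have continuous negative second derivatives on $(0,\infty)$, with marginal products falling from $\infty$ to $0$. Decentralized outcomes are again defined as the points of $M(r)$. Put $\Delta=h'(\bar l)-f(\bar l)/\bar l$.

\begin{proposition}[General Ranking]\label{p:gen}
If $\Delta>0$, then $r'<0$ and $t^d\le t^s$. If $\Delta<0$, then $r'>0$ and $t^d\ge t^s$. If $\Delta=0$, the equilibria are exactly the second-best optima.
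\end{proposition}

\begin{proof}
The equations $h'(n_e)=w=f(n_c)/n_c$ define labor demands that have negative derivatives in $w$ and range over $(0,\infty)$. So $tn_e+(1-t)n_c=\bar l$ defines a continuously differentiable wage $w(t)$, and $w'$ has the sign of $n_e-n_c$.

If $n_e=n_c$ at some $t$, both equal $\bar l$. Then $\Delta=0$ and the same wage clears the market at every $t$. Hence $w'$ always keeps the sign it has at $t=0$, which is that of $\Delta$. Differentiating $r=h(n_e)-wn_e$ and $z_0=w\bar l+tr$ gives
\[
r'=-n_ew',\qquad z_0'-r=(\bar l-tn_e)\,w'=(1-t)\,n_c\,w' .
\]
For $\Delta\ne0$, apply Lemma \ref{l:M}(c). For $\Delta=0$, the returns $z_0'$ and $r$ are the same constant.
\end{proof}

This proposition extends only the ranking. The shape of the planner's problem in Proposition \ref{p:sb} is proved for Cobb--Douglas technologies.

\section{Conclusions}\label{s:end}

The last identity explains why the proof can be short. Under open access and without compensation, the social return to enclosure exceeds the private return by the change in the wage, multiplied by the labor left on the commons. When enclosure raises the wage, it lowers the rent available to the next claimant and confers a benefit for which no claimant is paid. When it lowers the wage, both effects are reversed. A single sign thus determines the strategic character of the game and the direction in which its selected outcome can depart from the second best.

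\end{document}
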